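# The Generic Order of k-Step Iterative Methods with Frozen Linear Operator and Nilpotent Defect

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast a $k$-step method with a flexible and frozen linear operator $A$ converges to a solution $x^*$ of $F(x)=0$ when $A(x^*)\neq F'(x^*)$. Suppose that the defect $I-A(x^*)^{-1}F'(x^*)$ is nilpotent of index $m$. Under center-Lipschitz conditions in Banach spaces, the method converges locally with R-order at least $\rho$, the root greater than one of $t^m=1+\sum_{i=0}^{k-1}t^{\lfloor im/k\rfloor}$. For finite-dimensional analytic systems with generic $A'(x^*)$ and $F''(x^*)$, the order is exactly $\rho$ for almost every starting point near $x^*$. The number $\rho$ depends only on $k/m$ and jumps at every rational value of this ratio. As an application, we find the highest generic order over $\mathbb C$ when $A$ is a locally defined analytic function of the Jacobian with a sparsity pattern of given size.

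**Keywords:** Banach space; $k$-step method; frozen linear operator; R-order; nilpotent operator

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$, and $D\subset\mathcal X$ is open. We write $\mathcal L(\mathcal X,\mathcal Y)$ for the bounded linear operators, and $U(w,r)$, $\bar U(w,r)$ for the open and closed balls with center $w$ and radius $r$. Given $F:D\to\mathcal Y$, we wish to approximate a solution $x^*$ of
$$F(x)=0. \tag{1}$$

Newton's method forms a new linear operator at every step. Argyros and George [1] (see also [2]) studied methods that choose an operator freely and keep it for $k$ steps:
$$x_n^{(0)}=x_n,\qquad x_n^{(i+1)}=x_n^{(i)}-A(x_n)^{-1}F(x_n^{(i)})\quad(0\le i<k),\qquad x_{n+1}=x_n^{(k)}. \tag{2}$$
Here $A:D\to\mathcal L(\mathcal X,\mathcal Y)$. Their semi-local analysis requires $A-F'$ to be small and gives geometric error bounds. In the Newton, Stirling and Steffensen cases one has $A(x^*)=F'(x^*)$, and the order is at least $k+1$, as for the method of Traub [3] and Shamanskii [4].

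What is the order for the other choices of $A$? The answer depends on the *defect*
$$N=I-A(x^*)^{-1}F'(x^*). \tag{3}$$
Under the conditions below, the map $x_0\mapsto x_n$ has derivative $N^{kn}$ at $x^*$. So an estimate $\|x_n-x^*\|=o(\|x_0-x^*\|)$ holds for some $n$ exactly when $N$ is nilpotent. This does not require $A$ to resemble $F'$. For instance,
$$F'(x^*)=\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad A(x^*)=\begin{pmatrix}5/3&0\\0&15\end{pmatrix}$$
give $N^2=0$. So do the standard block triangular preconditioners with an exact Schur complement [5,6].

Let $m$ be the index of nilpotency of $N$. Classical theory gives R-superlinear convergence [7, Chapter 10], and the chain rule gives R-order at least $2^{1/\lceil m/k\rceil}$. Multi-step rates of this kind are familiar from projected Hessian methods [8]. A Taylor expansion of one cycle of (2) gives the exponent $1+\lfloor k/m\rfloor$. We know of no sharper result.

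We show that both values are too small, unless one of $k$ and $m$ divides the other. The correct value is the root $\rho>1$ of
$$t^m=1+\sum_{i=0}^{k-1}t^{\lfloor im/k\rfloor}. \tag{4}$$
It is a lower bound for the local R-order under center-Lipschitz conditions. For generic analytic problems in $\mathbb K^d$, it is the exact order at almost every starting point near $x^*$. Some rounded values are:

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|---|
| $m=1$ | 2 | 3 | 4 | 5 | 6 | 7 |
| $m=2$ | 1.414 | 2 | 2.303 | 3 | 3.236 | 4 |
| $m=3$ | 1.260 | 1.521 | 2 | 2.130 | 2.374 | 3 |
| $m=4$ | 1.189 | 1.414 | 1.566 | 2 | 2.062 | 2.303 |

Lower bounds for R-orders are commonly derived from coupled error inequalities [9]. To prove exactness, we combine orders of vanishing with a plurisubharmonic limit function. This idea comes from complex dynamics; see Favre and Jonsson [10] for superattracting fixed points in dimension two.

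The conditions are listed in Section 2, and the order is determined in Section 3. Section 4 treats operators computed from the Jacobian, including sparse ones. Section 5 concludes the article.

## 2. Convergence Conditions

We say that Condition (C) holds if (c1)–(c3) are satisfied:

**(c1)** $F$ is Fréchet differentiable on a ball $U(x^*,R)\subseteq D$, $F(x^*)=0$, and $A_*=A(x^*)$ has a bounded inverse.

**(c2)** There are $L,K_0>0$ such that, for all $x\in U(x^*,R)$,
$$\|A_*^{-1}(A(x)-A_*)\|\le L\|x-x^*\|,\qquad \|A_*^{-1}(F'(x)-F'(x^*))\|\le K_0\|x-x^*\|.$$

**(c3)** $N^m=0$ and $N^{m-1}\ne0$ for some integer $m\ge1$.

No bound on $\|N\|$ is imposed. Two more conditions are used in the results on exactness:

**(c4)** $F$ and $A$ are analytic on $U(x^*,R)$.

**(c5)** There are a vector $v=N^{m-1}b\neq0$ and scalars $\alpha,\beta$ such that
$$N^{m-1}A_*^{-1}(A'(x^*)v)v=\alpha v,\qquad N^{m-1}A_*^{-1}F''(x^*)(v,v)=\beta v.$$

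Under (c5) we set
$$\kappa_j=\begin{cases}\alpha-\beta/2,& k\mid j,\\ \alpha,& k\nmid j,\end{cases}\qquad \kappa=\min_{j\ge0}|\kappa_j|.$$
The nondegenerate case is $\kappa>0$. Given (c4), condition (c5) is automatic when $N^{m-1}$ has rank one.

The R-order of a sequence $x_n\to x^*$ is the supremum of the numbers $p\ge1$ for which $\limsup p^{-n}\log\|x_n-x^*\|<0$. Condition (C) is in force throughout Section 3.

## 3. Order of Convergence

We number all the steps consecutively:
$$y_{nk+i}=x_n^{(i)},\qquad e_j=y_j-x^*,\qquad \nu(j)=k\lfloor j/k\rfloor.$$
Method (2) then reads $y_{j+1}=y_j-A(y_{\nu(j)})^{-1}F(y_j)$. Define the constants
$$\sigma=\sum_{i=0}^{m-1}\|N^i\|,\quad \gamma=2L\|I-N\|+K_0,\quad c=\min\Big\{R,\frac1{2L},\frac1{2\sigma\gamma}\Big\},\quad r=\frac c{2\sigma}.$$
None of them depends on $k$. We begin with three lemmas.

**Lemma 1.** *If $y_j,y_{\nu(j)}\in U(x^*,c)$, then $y_{j+1}$ is well defined and*
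$$e_{j+1}=Ne_j+w_j,\qquad \|w_j\|\le\gamma\max\{\|e_{\nu(j)}\|,\|e_j\|\}\,\|e_j\|. \tag{5}$$
*If (c4) also holds, then*
$$w_j=A_*^{-1}\Big[(A'(x^*)e_{\nu(j)})(I-N)e_j-\tfrac12F''(x^*)(e_j,e_j)\Big]+O\big((\|e_{\nu(j)}\|+\|e_j\|)^2\|e_j\|\big). \tag{6}$$

**Proof.** Write $A(y_{\nu(j)})=A_*(I+B)$ and $A_*^{-1}F(y_j)=(I-N)e_j+f$. By (c2) and the mean value inequality,
$$\|B\|\le L\|e_{\nu(j)}\|\le\tfrac12,\qquad \|f\|\le\tfrac12K_0\|e_j\|^2.$$
So $I+B$ is invertible, $\|(I+B)^{-1}\|\le2$, and
$$w_j=(I+B)^{-1}\big(B(I-N)e_j-f\big).$$
This gives (5). Taylor expansion of $B$ and $f$ gives (6). ∎

Since $N^m=0$, repeated use of (5) yields
$$e_j=N^je_0+\sum_{i=\max\{0,j-m\}}^{j-1}N^{j-1-i}w_i. \tag{7}$$
Thus the term $w_j$, which is of size $\|e_j\|\|e_{\nu(j)}\|$, last appears in $e_{j+m}$. This suggests the recurrence
$$u_{j+m}=u_j+u_{\nu(j)},\qquad j\ge0. \tag{8}$$
By induction, a solution of (8) is nondecreasing if its first $m+1$ terms are, and strictly increasing if its first $m+1$ terms are. We reserve the name $\{u_j\}$ for the nondecreasing solution with $u_0=\dots=u_{m-1}=1$.

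For real $\theta>0$, let $\rho(\theta)$ be the solution $t>1$ of
$$\sum_{i=1}^\infty t^{-\lceil i/\theta\rceil}=1. \tag{9}$$
It exists and is unique, because the sum decreases continuously from $\infty$ to $0$. Let $\theta=k/m$. Replacing $i$ by $i+k$ multiplies a term by $t^{-m}$. Hence (9) becomes $t^m-1=\sum_{i=1}^kt^{m-\lceil im/k\rceil}$, which is (4). We write $\rho=\rho(k/m)$.

**Lemma 2.** *The sequence $\omega_j=\sum_{i\ge1}\rho^{\lfloor(j-im)/k\rfloor}$ is a nondecreasing solution of (8), with $\omega_0=1$ and $\omega_{j+k}=\rho\,\omega_j$. It is strictly increasing if $\gcd(k,m)=1$. Moreover, $\omega_j/2\le u_j\le\omega_j$, and in particular*
$$\rho^n/2\le u_{nk}\le\rho^n. \tag{10}$$

**Proof.** Equation (9) says that $\omega_0=1$. Monotonicity and the identity $\omega_{j+k}=\rho\omega_j$ hold term by term. Shifting the summation index gives
$$\omega_{j+m}-\omega_j=\rho^{\lfloor j/k\rfloor}=\omega_{\nu(j)}.$$
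If $\gcd(k,m)=1$, then $k$ divides $j+1-im$ for some $i\geq1$, so $\omega_{j+1}>\omega_j$. Finally, $1\le\omega_j\le\omega_m=2$ for $0\le j<m$. The inequalities $\omega_j/2\le u_j\le\omega_j$ therefore hold for these $j$, and (8) preserves them. ∎

**Lemma 3.** *The function $\rho(\theta)$ has the following properties.*

*(i) It is strictly increasing, and $\rho(q)=q+1$, $\rho(1/q)=2^{1/q}$ for integers $q\ge1$.*

*(ii) It jumps at every positive rational number. In particular, $\rho(\theta)<(1+\sqrt5)/2$ for $\theta<1$, while $\rho(1)=2$.*

*(iii) $\rho(k/m)^{1/k}\le2^{1/m}$, with equality exactly when $k\mid m$.*

*(iv) If $k/m=q+\varphi$, where $q$ is an integer and $0\le\varphi<1$, then*
$$\rho(k/m)\le(q+1)^{1-\varphi}(q+2)^{\varphi}\le1+k/m.$$

**Proof.** (i) When $\theta$ increases, no number $\lceil i/\theta\rceil$ increases, and those with large $i$ decrease. The special values follow from (4).

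(ii) If $\theta'<\theta$, then $\lceil i/\theta'\rceil\ge\lfloor i/\theta\rfloor+1$. So $\rho(\theta')$ is at most the root $t_-$ of $\sum_{i\ge1}t^{-\lfloor i/\theta\rfloor-1}=1$. For rational $\theta$, some $i/\theta$ is an integer, and therefore $t_-<\rho(\theta)$. For $\theta=1$ we have $t_-^2=t_-+1$, and the bound is strict by (i).

(iii) By (9), $1\le\sum_{i\ge1}\rho^{-im/k}=1/(\rho^{m/k}-1)$. Equality holds exactly when $m/k$ is an integer.

(iv) Put $l_n=\lceil nk/m\rceil$. For $l_n\le l<l_{n+1}$ we have $\nu(lm)=nk$. Hence
$$\omega_{ml_{n+1}}=\omega_{ml_n}+(l_{n+1}-l_n)\,\omega_{nk}\le(1+l_{n+1}-l_n)\,\omega_{ml_n}.$$
Multiply these inequalities for $0\le n<m$, and note that $\omega_{ml_m}=\rho^m$. Exactly $\varphi m$ of the differences $l_{n+1}-l_n$ equal $q+1$, and the others equal $q$. This proves the first inequality. The second is the inequality of arithmetic and geometric means. ∎

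We can now prove the convergence theorem.

**Theorem 1.** *Suppose that Condition (C) holds and that $\delta=\|x_0-x^*\|/r<1$. Then Method (2) is well defined and*
$$\|e_j\|\le c\,\delta^{u_j}\quad(j\ge0),\qquad \|x_n-x^*\|\le c\,\delta^{\rho^n/2}\quad(n\ge0). \tag{11}$$
*In particular, $\{x_n\}$ converges to $x^*$ with R-order at least $\rho$.*

**Proof.** Assume the first estimate for all indices below $j$. By Lemma 1, $y_j$ is well defined, and for $i<j$,
$$\|w_i\|\le\gamma c^2\delta^{u_{\nu(i)}+u_i}\le\frac c{2\sigma}\,\delta^{u_{i+m}}.$$
Every index in the sum (7) satisfies $i+m\ge j$, so that sum has norm at most $\frac c2\delta^{u_j}$. The term $N^je_0$ vanishes for $j\ge m$. For $j<m$ its norm is at most $\sigma\|e_0\|=\frac c2\delta^{u_j}$. This completes the induction. The second estimate follows from (10). ∎

For a nondegenerate problem, none of the exponents $u_j$ can be improved.

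**Theorem 2.** *Let $\mathbb K=\mathbb C$, and suppose that (C), (c4) and (c5) hold with $\kappa>0$. Then, for all $0<\varepsilon<r$ and $j\ge0$,*
$$\sup_{x_0\in\bar U(x^*,\varepsilon)}\|e_j\|\ \ge\ \frac{\|v\|}{\kappa}\Big(\frac{\kappa\,\varepsilon}{\sigma\|b\|}\Big)^{u_j}. \tag{12}$$

**Proof.** Put $a=\varepsilon/(\sigma\|b\|)$, and start the method on the curve
$$e_0(t)=a\sum_{i=0}^{m-1}t^{m+i}N^{m-1-i}b,\qquad |t|\le1.$$
Since $\|e_0(t)\|\le\varepsilon$, Theorem 1 shows that every $e_j(t)$ is holomorphic near the closed unit disc.

Let $\{p_j\}$ be the solution of (8) with $p_i=m+i$ for $0\le i<m$. As $p_m=2m$, this sequence of integers is strictly increasing. We claim that, as $t\to0$,
$$e_j(t)=z_jt^{p_j}v+O(t^{p_j+1}),\qquad z_0=\dots=z_{m-1}=a,\qquad z_{j+m}=\kappa_jz_jz_{\nu(j)}. \tag{13}$$

Assume (13) for all indices below $l$. By (5), $w_i=O(t^{p_{i+m}})$ for $i<l$. If $l<m$, then (7) gives
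$$e_l=N^le_0+O(t^{2m})=at^{m+l}v+O(t^{m+l+1}).$$
If $l=j+m$, then (7) and the strict monotonicity of $\{p_j\}$ give $e_l=N^{m-1}w_j+O(t^{p_l+1})$. Using (6), (c5) and $Nv=0$, we obtain
$$e_l=\alpha z_{\nu(j)}z_jt^{p_l}v-\tfrac12\beta z_j^2t^{2p_j}v+O(t^{p_l+1}).$$
Here $2p_j=p_l$ if $j=\nu(j)$, and $2p_j>p_l$ otherwise. This proves (13).

Now $\kappa|z_{j+m}|\ge(\kappa|z_j|)(\kappa|z_{\nu(j)}|)$, so (8) gives $\kappa|z_j|\ge(\kappa a)^{u_j}$. By Cauchy's estimate, $\max_{|t|=1}\|e_j(t)\|\ge|z_j|\,\|v\|$, and (12) follows. ∎

The worst starting point in (12) may depend on $j$. We show next that almost every single orbit has the same order.

We use the following standard facts on plurisubharmonic (psh) functions [11], counting the constant $-\infty$ as psh.

- The logarithm of the norm of a holomorphic map is psh. So are upper semicontinuous suprema and decreasing limits of psh functions.
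- A psh function $h\not\equiv-\infty$ on a domain in $\mathbb C^d$ is finite almost everywhere, and also at almost every point of $\mathbb R^d$ in the domain. The real statement follows by Fubini's theorem and induction on $d$, since polar subsets of $\mathbb C$ have length zero.

**Theorem 3.** *Let $\mathcal X=\mathcal Y=\mathbb K^d$, and suppose that (C), (c4) and (c5) hold with $\kappa>0$. The quantities $b,v,\alpha,\beta$ may be complex even if $\mathbb K=\mathbb R$. Then, for almost every $x_0$ in some ball about $x^*$,*
$$-\infty<\limsup_{n\to\infty}\rho^{-n}\log\|x_n-x^*\|<0, \tag{14}$$
*so the R-order of $\{x_n\}$ is exactly $\rho$. If $m/k\notin\{2,3,\dots\}$, then for the same $x_0$ the upper limit is a limit, and*
$$\lim_{n\to\infty}\frac{\log\|x_{n+1}-x^*\|}{\log\|x_n-x^*\|}=\rho. \tag{15}$$

**Proof.** In the real case, extend $F$ and $A$ to a complex ball and choose $R,L,K_0$ for that ball. We work on $U=U(x^*,r)\subset\mathbb C^d$.

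*Step 1: the limit function.* Put $E_j=c^{-1}\sup_{i\ge j}\|e_i\|$. By (11), $e_i\to0$ locally uniformly on $U$. So $E_j$ is continuous and $\log E_j$ is psh. From (5), (7) and $\sigma\gamma c\le1$ we get
$$E_{j+m}\le E_jE_{\nu(j)}.$$
Set $g_n=\rho^{-n}\log E_{nk}$, and apply this inequality with $j=nk+im$ for $0\le i<k$. We obtain
$$g_{n+m}\le\rho^{-m}g_n+\sum_{i=0}^{k-1}\rho^{\lfloor im/k\rfloor-m}\,g_{n+\lfloor im/k\rfloor}.$$
By (4), the coefficients add up to one. Thus, for $n\ge m$,
$$g_n\le\sum_{l=1}^m\pi_l\,g_{n-l},\qquad \pi_l\ge0,\qquad\sum_{l=1}^m\pi_l=1. \tag{16}$$
The weight $\pi_l$ is positive exactly for $l$ in $P=\{\lceil im/k\rceil:1\le i\le k\}$, and terms of weight zero are omitted. It follows that the psh functions $h_n=\max\{g_n,\dots,g_{n+m-1}\}$ decrease. Their limit $h=\limsup g_n$ is psh, and $h<0$ by (10) and (11).

*Step 2: finiteness.* By (10) and (12), there is a constant $C$ such that all the compact sets
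$$\{x_0\in\bar U(x^*,r/2):h_n(x_0)\ge-C\}$$
are nonempty. They are nested, so they have a common point. Hence $h\not\equiv-\infty$, and $h(x_0)$ is finite for almost every $x_0\in U\cap\mathbb K^d$. Fix such an $x_0$. No $E_j$ vanishes there, so all the $g_n$ are finite.

By (5), $\|e_{j+1}\|\le(1+\|N\|)\|e_j\|$. Therefore
$$\|e_j\|\le C_1\|e_{\nu(j)}\|,\qquad C_1=(1+\|N\|)^k. \tag{17}$$
The upper limit in (14) is at most $h$, since $\|x_n-x^*\|\le cE_{nk}$. Conversely, suppose that it is less than some $\lambda<0$. Then (17) gives $cE_{nk}\le C_1\exp(\lambda\rho^n)$ for large $n$, so $h\le\lambda$. The upper limit thus equals $h$, which proves (14).

*Step 3: existence of the limit.* We adapt the classical proof of the renewal theorem [12, Chapter XIII]. If $m=k$, then $1\in P$. If $m/k$ is not an integer, the differences of consecutive numbers $\lceil im/k\rceil$, $0\le i\le k$, take two consecutive integer values. In both cases $\gcd P=1$.

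Choose $n_i\to\infty$ with $g_{n_i}\to h$. Since $h=\limsup g_n$, inequality (16) forces $g_{n_i-l}\to h$ for each $l\in P$. By repetition, the same holds for every sum $l$ of elements of $P$, and hence for every sufficiently large $l$. Put
$$\tau_l=\pi_{l+1}+\dots+\pi_m,\qquad S_n=\sum_{l=0}^{m-1}\tau_l\,g_{n-l}.$$
Then $S_n-S_{n-1}=g_n-\sum_l\pi_lg_{n-l}\le0$. A subsequence of $\{S_n\}$ tends to $h\sum_l\tau_l$, so the whole sequence does. Since $\tau_0=1$,
$$\liminf g_n\ge h\sum_{l=0}^{m-1}\tau_l-h\sum_{l=1}^{m-1}\tau_l=h.$$

Thus $g_n\to h<0$, and so $E_{(n+1)k}<E_{nk}$ for large $n$. The supremum defining $E_{nk}$ is then attained at an index $j$ with $\nu(j)=nk$. By (17),
$$\|x_n-x^*\|\le cE_{nk}\le C_1\|x_n-x^*\|.$$
Hence $\rho^{-n}\log\|x_n-x^*\|\to h$, and (15) follows. ∎

This behavior is generic in the following two senses.

**Corollary 1.** *Let $\mathcal X=\mathcal Y=\mathbb K^d$, and suppose that (C) and (c4) hold.*

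*(i) Let $A'(x^*)$ and $F''(x^*)$ vary, with all other Taylor coefficients fixed. For almost every value of this pair, the conclusions of Theorem 3 hold.*

*(ii) Suppose that $(I-A(x)^{-1}F'(x))^m=0$ for all $x$ near $x^*$. Let $V=N^{m-1}\mathbb C^d$. The conclusions of Theorem 3 hold if*
$$Q(v)=N^{m-1}A_*^{-1}F''(x^*)(v,v)\neq0\quad\text{for all } v\in V\setminus\{0\}.$$
*For given $A_*$ and $F'(x^*)$, this excludes only a proper algebraic set of values of $F''(x^*)$.*

**Proof.** (i) Choose $v=N^{m-1}b\ne0$ and a linear functional $\phi$ with $\phi(v)=1$. The pair given by $(A'(x^*)x)y=\phi(x)\phi(y)A_*b$ and $F''(x^*)=0$ has $\kappa=1$.

Let $T$ be any ball of complex pairs containing this one. The constants in (c2) can be chosen uniformly on $T$, and each $e_j$ is then holomorphic on $U\times T$. The function $h$ of the preceding proof is psh on $U\times T$ and is not identically $-\infty$. By Fubini's theorem, for almost every pair in $T$, it is finite at almost every $x_0$. The rest of that proof uses only this finiteness, and $T$ can be arbitrarily large.

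(ii) For $v\in V$, the derivative of $I-A(x)^{-1}F'(x)$ at $x^*$ in the direction $v$ is
$$\dot N=A_*^{-1}(A'(x^*)v)(I-N)-A_*^{-1}F''(x^*)(v,\cdot).$$
Differentiating the hypothesis gives $\sum_{i=0}^{m-1}N^{m-1-i}\dot NN^i=0$. Since $Nv=0$, it follows that $N^{m-1}\dot Nv=0$. So both left-hand sides in (c5) equal $Q(v)$.

By assumption, $Q$ induces a holomorphic self-map of the projective space of $V$, and every such map has a fixed point. This yields (c5) with $\alpha=\beta\ne0$, so $\kappa=|\alpha|/2>0$. Finally, every homogeneous quadratic map $V\to V$ arises from some complex $F''(x^*)$. The excluded values are therefore the zeros of a nonzero polynomial, the resultant of $Q$. ∎

In the rank-one, coprime case, the condition $\kappa>0$ is also necessary.

**Theorem 4.** *Suppose that (C) and (c4) hold, $N^{m-1}$ has rank one, $\gcd(k,m)=1$ and $\kappa=0$. Then there is $p>\rho$ such that $\{x_n\}$ has R-order at least $p$ for every $x_0$ near $x^*$.*

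**Proof.** Write $\operatorname{ord}f\ge\lambda$ if $f=O(\|x_0-x^*\|^\lambda)$. By Lemma 2, there is $\mu\in(0,1]$ with $\omega_{j+1}\ge\omega_j+\mu\omega_{\nu(j)}$ for all $j$. Suppose that, for some $\lambda>0$ and some multiple $j_0$ of $k$,
$$\operatorname{ord}e_j\ge\lambda\omega_j\qquad(j\ge j_0). \tag{18}$$
Theorem 1 and Lemma 2 give this with $j_0=0$ and $\lambda=1/2$.

Define scalars $\xi_j$ by $N^{m-1}w_{j-m}=\xi_jv$. By (5) and (7), for $j\ge j_0+m$,
$$\operatorname{ord}\xi_j\ge\lambda\omega_j,\qquad \operatorname{ord}(e_j-\xi_jv)\ge\lambda\omega_{j+1}. \tag{19}$$
Let $j\ge j_0+m+k$, and substitute (19) into (6). Apart from $\kappa_j\xi_{\nu(j)}\xi_j$, every term of $\xi_{j+m}$ has order at least $\lambda$ times one of
$$\omega_{\nu(j)+1}+\omega_j,\qquad \omega_{\nu(j)}+\omega_{j+1},\qquad 2\omega_{\nu(j)}+\omega_j.$$
Hence
$$\operatorname{ord}\big(\xi_{j+m}-\kappa_j\xi_{\nu(j)}\xi_j\big)\ge\lambda\big(\omega_{j+m}+\mu\omega_{\nu(j)}\big). \tag{20}$$

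Now let $j\ge j_0+k(2m+1)$. The numbers $j-m,\dots,j-km$ cover all residues modulo $k$, so one of them, say $i$, has $\kappa_i=0$. By (20), the order of $\xi_{i+m}$ exceeds $\lambda\omega_{i+m}$ by at least $\lambda\mu\omega_{\nu(i)}$. By (19) and (20), this surplus passes to $\xi_{i+2m},\dots,\xi_j$ and then to $e_j$. Also $\omega_j\le\rho^{m+1}\omega_{\nu(i)}$. So (18) holds with $j_0$ replaced by $j_0+k(2m+1)$ and $\lambda$ replaced by $\lambda(1+\mu\rho^{-m-1})$.

After finitely many repetitions, $\lambda>1$. For some $n\geq1$ we then have
$$\|x_{l+n}-x^*\|\le C\|x_l-x^*\|^{\lambda\rho^n}$$
whenever $x_l$ is near $x^*$. The R-order is therefore at least $\lambda^{1/n}\rho$. ∎

**Remark 1.** By Lemma 3(i), $\rho$ exceeds both $2^{1/\lceil m/k\rceil}$ and $1+\lfloor k/m\rfloor$ unless $k\mid m$ or $m\mid k$. For example, let $k=3$ and $m=2$. The exponents $u_{nk}$ are $1,2,5,11,26,59,\dots$. For a nondegenerate problem, the error equation of one cycle is only quadratic, yet the computational order (15) is $(1+\sqrt{13})/2$. Staircase functions of the type (9) are known in the theory of $\beta$-expansions [13].

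**Remark 2.** Updating the operator more often can slow the method down. By Lemma 3(iii), if $k<m$ and $k\nmid m$, then the generic order per step is smaller than for $k=m$, even when updates cost nothing. For $m=3$ it is about $1.233$ with $k=2$, and about $1.260$ with $k=3$.

More generally, let a step cost one unit and an update cost $C\ge0$ units. By Lemma 3(iv),
$$\frac{\log\rho(k/m)}{k+C}\le\frac{(1-\varphi)\log(q+1)+\varphi\log(q+2)}{(1-\varphi)(qm+C)+\varphi((q+1)m+C)}.$$
So an adjacent positive multiple of $m$ always has an efficiency index at least as large as that of $k$.

## 4. Special Choices of the Linear Operator

By a *rule* we mean an analytic map $\Phi:\Omega\to GL_d(\mathbb K)$ on a nonempty, connected, open set $\Omega\subset GL_d(\mathbb K)$. It is used in (2) through $A(x)=\Phi(F'(x))$. Its *index* is the least $m$ such that
$$(I-\Phi(J)^{-1}J)^m=0\quad\text{for all }J\in\Omega.$$
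If there is no such $m$, the index is infinite. Some defect then has a nonzero eigenvalue, and the method fails to be R-superlinear even for a linear equation.

Let the index be $m<\infty$, and let $F$ be analytic with $F'(x^*)\in\Omega$. Theorem 1 and Lemma 3(i) give local R-order at least $\rho(k/m)$. By analyticity, the defect has index exactly $m$ for almost every $J\in\Omega$. Corollary 1(ii) then gives order exactly $\rho(k/m)$ for almost all $F'(x^*)$ and $F''(x^*)$, and almost every nearby $x_0$. We call $\rho(k/m)$ the *generic order* of the rule.

For example, the block triangular rule of [5,6],
$$\Phi(J)=\begin{pmatrix}J_{11}&J_{12}\\0&J_{22}-J_{21}J_{11}^{-1}J_{12}\end{pmatrix},$$
has index two. By (4), its generic order is
$$1+\frac k2\quad(k\text{ even}),\qquad \frac{k-1+\sqrt{(k+3)^2+16}}4\quad(k\text{ odd}).$$

To treat sparse rules, we use Frobenius' formula. If $M$ is nilpotent and $n_i=\dim\ker M^i-\dim\ker M^{i-1}$, then the space $Z(M)$ of matrices commuting with $M$ has dimension $\sum n_i^2$. The similarity class of $M$ has dimension $d^2-\sum n_i^2$.

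**Lemma 4.** *Let $n_1\ge\dots\ge n_m\ge1$ have sum $d$. Near almost every $J\in GL_d(\mathbb C)$, there is a rule of index at most $m$ whose values are block diagonal with block sizes $n_1,\dots,n_m$.*

**Proof.** Let $\mathcal B$ be the space of these block diagonal matrices. Let $M$ have injective blocks in the positions $(i,i+1)$ and zero blocks elsewhere. Then $M^m=0$, and $\dim Z(M^H)=\dim Z(M)=\dim\mathcal B$, where $M^H$ is the conjugate transpose. As in Arnold [14], $Z(M^H)$ is the orthogonal complement of
$$\mathcal T(M)=\{XM-MX:X\in\mathbb C^{d\times d}\}$$
for the trace inner product.

Put $\Lambda=\operatorname{diag}(I_{n_1},2I_{n_2},\dots,mI_{n_m})$. For $t\ne0$, the matrix $M^H+t\Lambda$ is similar to $t\Lambda$, so $Z(M^H+t\Lambda)$ is conjugate to $\mathcal B$. These spaces are kernels of constant dimension, including at $t=0$, and hence depend continuously on $t$. For small $t\neq0$ they are still complementary to $\mathcal T(M)$. After replacing $M$ by a similar matrix, we thus have
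$$\mathcal B\oplus\mathcal T(M)=\mathbb C^{d\times d}.$$

Put $W=I-M$ and $\Psi(B,S)=BSWS^{-1}$, for invertible $B\in\mathcal B$ and invertible $S$. The derivative of $\Psi$ at $(I,I)$, multiplied on the right by $W^{-1}$, is
$$(\dot B,\dot S)\mapsto\dot B-(\dot SW^{-1})M+M(\dot SW^{-1}).$$
This map is onto, so the image of the algebraic map $\Psi$ contains a nonempty Zariski open set. By Sard's theorem, almost every $J$ is an attained regular value. Near such a $J$, the map $\Psi$ has a holomorphic right inverse. Its first component is the required rule. ∎

For an integer $s\ge d$, let $m_s$ be the least $m$ for which $d$ is a sum of positive integers $n_1,\dots,n_m$ with $\sum n_i^2\le s$.

**Theorem 5.** *Let $\mathbb K=\mathbb C$ and $d\le s\le d^2$. Every rule whose values lie in a fixed linear space of dimension at most $s$ has index at least $m_s$. Among such rules of finite index, the highest generic order is*
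$$\rho(k/m_s)\le1+\frac{ks}{d^2}.$$
*It is attained, near almost every Jacobian, by a block diagonal rule with at most $s$ nonzero entries.*

**Proof.** Let the rule have index $m<\infty$. Every $J\in\Omega$ has the form $\Phi(J)(I-M)$ with $M^m=0$, and such matrices $M$ fall into finitely many similarity classes. Smooth images of manifolds of complex dimension less than $d^2$ have measure zero. So one of these classes satisfies
$$s+d^2-\sum n_i^2\ge d^2.$$
At most $m$ of its numbers $n_i$ are nonzero, and they add up to $d$. Hence $m\ge m_s$. Lemma 4 provides a rule of index $m_s$, which is optimal by Lemma 3(i). The Cauchy–Schwarz inequality gives $m_s\ge d^2/s$, and the last bound follows from Lemma 3(iv). ∎

**Remark 3.** The diagonal case of the factorization in Lemma 4 goes back to Friedland [15]. His theorem and its extension by Rosenthal and Wang [16] prescribe the characteristic polynomial, which does not control the index. The usual block diagonal Schur complement preconditioner does not, in general, terminate in a fixed number of steps [17]. The rules in Lemma 4 are local and may be complex for real $J$. We make no claim that they are cheap to evaluate.

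## 5. Conclusions

We determined the generic order of the $k$-step method of [1] when its defect is nilpotent of index $m$. For $m=1$, Equation (4) returns the classical order $k+1$. For general $m$, the analysis gives the following.

(1) Under center-Lipschitz conditions, the R-order is at least $\rho(k/m)$ on a ball that does not depend on $k$. The operator $A$ need not be close to $F'$.

(2) For generic analytic systems in $\mathbb K^d$, this is the exact order at almost every nearby starting point.

(3) The most efficient number of frozen steps, measured by this order, can be sought among the multiples of $m$.

(4) For complex analytic rules with a pattern of at most $s$ entries, the highest generic order is $\rho(k/m_s)$.

When $N^{m-1}$ has rank one and $\gcd(k,m)=1$, Theorems 3 and 4 identify exactly which finite-dimensional analytic problems have a higher order. In the remaining cases we have given only sufficient conditions for the order to equal $\rho$.
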